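\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{comm}{Comment}
\newtheorem{algo}{Algorithm}
\newtheorem{assumptionA}{A.\!\!}
\newtheorem{assumptionB}{B.\!\!}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[How Much Does Orthogonal $L_2$-Boosting Overfit?]{How Much Does Orthogonal $L_2$-Boosting Overfit? Sharp Rates and Growth Conditions for Inference on Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{footnotesize}
\textbf{Abstract.}
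Orthogonal $L_2$-Boosting searches through $p$ variables at every step, and its theory charges $\log p$ for every variable it selects. We ask how much of this charge is real. Under sparse eigenvalue conditions, with $s$ relevant variables, we show that the early stopped algorithm chooses among only $\exp(O(s\log\log s))$ models, however large $p$ is. Under a beta-min condition its worst-case squared error is therefore of order $s\log\log s/n$. We construct a well-conditioned design on which no stopping time removes the iterated logarithm. Without a beta-min condition or sample splitting, two-stage least squares with a strong boosted first stage is asymptotically normal when $s^2\log(p\vee n)/n\to0$. This improves on the established conditions for Boosting and post-Lasso, and it cannot be weakened. Under a beta-min condition the sharp requirement is $s\log\log s/\sqrt n\to0$.

\end{footnotesize}

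\section{Introduction}

Boosting is a cheap way to choose instruments or controls from a long list. The selection and the treatment effect estimate are usually computed on the same sample, so any noise that the selection step has fitted reappears as bias. \citet{KLSW} show that this bias is negligible for iterated post- and orthogonal $L_2$-Boosting if $s^2\log^2(p\vee n)\log^2n/n\to0$, where $s$ is the sparsity, $p$ the number of candidates and $n$ the sample size. Their argument uses only the size and the prediction error of the selected model. It thus allows for the possibility that the noise has picked this model from all subsets of that size.

In this paper, we ask how many models the noise can actually steer orthogonal $L_2$-Boosting to, and what this means for inference. We obtain three answers.

First, the logarithm of the number of reachable models is at most of order $s\log\log s$. The bound does not involve $p$, $n$ or the size of the coefficients. It needs no irrepresentability condition, and it holds although a fixed fraction of the selected variables may be irrelevant.

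Second, if $k$ of the nonzero coefficients are near or below the detection threshold, the squared error is of order $(s\log\log s+k\log(p\vee n))/n$, plus the approximation error. The first term is exact. There is a design on which the algorithm is repeatedly forced to choose among tied irrelevant variables, and takes the one that best fits the noise. It then misses the oracle rate $s/n$ at every iteration, however strong the signal is.

Third, two-stage least squares (2SLS) with boosted instruments is valid if the concentration parameter dominates $s^2\log(p\vee n)$. Under a beta-min condition it suffices that it dominates $(s\log\log s)^2$. Both conditions are sharp. The same tools weaken the growth condition for double selection.

Orthogonal $L_2$-Boosting is also known as orthogonal matching pursuit. \citet{Z11a} showed that $O(s)$ steps give the Lasso rate $s\log p/n$ under sparse eigenvalue conditions, and we use his theorem. \citet{LSK} obtain this rate under a beta-min condition. \citet{IL}, \citet{Ko} and \citet{St} study data-driven stopping of this and related algorithms. For the forward fit, these bounds charge $\log p$ per selected variable. The factor can be avoided under an irrepresentability condition \citep{Z09}, or by deleting variables again \citep{IL,Z11b}. In particular, the forward--backward algorithm of \citet{Z11b} has the rate $(s+k\log p)/n$. Our results show that, under a beta-min condition, doing without backward steps costs exactly a factor $\log\log s$.

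Boosting was proposed for instrument selection by \citet{BN}. For Lasso and post-Lasso, \citet{BCCH} require $s^2\log^2(p\vee n)/n\to0$, or $s\log(p\vee n)/n\to0$ if the sample is split. \citet{MNS} study higher-order terms of the Lasso-based estimator under Gaussian errors. The bias of 2SLS is governed by the degrees of freedom of the first stage. For the Lasso, Stein's formula identifies these with the expected model size. This fails for discontinuous fits such as ours. \citet{Ti} calls the excess the search degrees of freedom, computes it for orthogonal designs and simulates it for correlated ones. One of our two lower bounds for 2SLS adapts his orthogonal example.

Our counting argument borrows the idea of a small fingerprint that determines a container from extremal combinatorics \citep{KW,BMS,ST}. It combines this idea with Maurey's sampling method \citep{Pi} and the dyadic decomposition of Rademacher and Menshov. Our main lower bound uses the logarithmic growth of triangular truncation of the Hilbert matrix \citep{KP}.

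Section \ref{s2} isolates the bias of 2SLS, and Section \ref{s3} defines the algorithm. Section \ref{s4} states the results and Section \ref{s5} concludes. Upper bounds are proved in Appendix \ref{aA} and lower bounds in Appendix \ref{aB}.

\section{Estimation of Treatment Effects with Selected Instruments}\label{s2}

Consider the model, in vector form,
\begin{equation}\label{iv}
y=d\alpha_0+\varepsilon,\qquad d=D+\nu,\qquad D=Z\gamma+r .
\end{equation}
Here $Z$ is a fixed $n\times p$ matrix of instruments, $\gamma$ is sparse, $r$ is a fixed approximation error, and $\varepsilon_i$ is correlated with $\nu_i$. For a set $I$ of columns, let $P_I$ be the projection onto their span and $M_I$ the complementary projection. If $\hat I$ is selected, the fitted instrument is $\hat D=P_{\hat I}d$ and the 2SLS estimator is $\hat\alpha=\ip{\hat D}{y}/\|\hat D\|^2$. It satisfies
\begin{equation}\label{dec}
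\|\hat D\|^2(\hat\alpha-\alpha_0)=\ip{D}{\varepsilon}+\ip{P_{\hat I}\nu}{\varepsilon}-\ip{M_{\hat I}D}{\varepsilon}.
\end{equation}
The first term on the right is asymptotically normal and of order $\|D\|$. The second comes from fitted noise. The third arises because the noise decides which part of the signal is left out. The usual bound on each of the last two terms is $s\log(p\vee n)$. We show that for Boosting their worst-case orders are $s\log\log s$ and $s\sqrt{\log(p\vee n)}$, respectively.

Norms and inner products are Euclidean, and $\|v\|_n^2=\|v\|^2/n$. We write $\E_n$ for the sample average and $\circ$ for the entrywise product. Throughout,
\[
\ell=\log(2pn),\qquad \LL(s)=\log\log(s+15).
\]

\section{Orthogonal $L_2$-Boosting}\label{s3}

Consider the regression
\begin{equation}\label{reg}
y=X\beta+r+\varepsilon ,
\end{equation}
where $X$ and $r$ are fixed and the $p$ columns satisfy $\|X_j\|_n=1$. We study the algorithm and the stopping rule of \citet[Algorithm 3 and Corollary 2]{KLSW}, with their confidence parameter set to $1/n$.

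\begin{algo}[$\mathtt{oBA}$]\label{alg}
Fix $\zeta_0>0$. Start from $I_0=\emptyset$, $U_0=y$ and $t=0$.
\begin{enumerate}
\item Choose $j_t$ to maximize $|\ip{X_j}{U_t}|$, breaking ties by any rule.
\item Put $I_{t+1}=I_t\cup\{j_t\}$ and $U_{t+1}=M_{I_{t+1}}y$.
\item If $\|U_{t+1}\|^2\ge(1-4\zeta_0\ell/n)\|U_t\|^2$, stop and return $\hat m=t$ and $\hat I=I_t$. Otherwise increase $t$ by one and go to (1).
\end{enumerate}
\end{algo}

We write $\beta^t$ for the least squares coefficient vector on $I_t$, and $\hat\beta=\beta^{\hat m}$. The path $(\beta^t)_{t\ge0}$ is defined by ignoring the stopping rule.

\section{Main Results}\label{s4}

All quantities may depend on $n$, except the constants in the assumptions. The letters $c$ and $C$ denote positive numbers that depend only on those constants.

\subsection{New Results on Boosting}

\begin{assumption}[Approximate Sparsity]\label{A1}
For some $s\ge1$ with $s\ell/n\to0$, we have $\|\beta\|_0\le s$ and $\|r\|_n^2\le C_rs\ell/n$.
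\end{assumption}

\begin{assumption}[SE]\label{A2}
The principal submatrices of $X^\intercal X/n$ of order at most $M_n$ have eigenvalues in $[c_\phi,C_\phi]\subset(0,\infty)$. Here $M_n=\lceil C_Ms\log^{10}(es)\rceil$, and $C_M$ is large enough in terms of the other constants.
\end{assumption}

\begin{assumption}[Tails and Tuning]\label{A3}
The errors are independent and centered, with $\E\varepsilon_i^2\ge\underline\sigma^2>0$ and $\E e^{t\varepsilon_i}\le e^{\bar\sigma^2t^2/2}$ for all real $t$. The constant $\zeta_0$ is at least $32\bar\sigma^2/(c_\phi\underline\sigma^2)$.
\end{assumption}

\begin{comm}
Compared with \citet{KLSW}, we require sub-Gaussian errors, a large enough $\zeta_0$, and sparse eigenvalues of order $s\log^{10}(es)$ instead of $s\log n$. For designs with independent sub-Gaussian rows and a well-conditioned covariance matrix, the last requirement holds with probability tending to one whenever $s^2\ell/n\to0$. We do not bound $\|X\beta\|$ or the entries of $X$. Neither the exponent $10$ nor the bound on $\zeta_0$ has been optimized.
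\end{comm}

\begin{theorem}[Number of Reachable Models]\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, there is a nonrandom family $\cF$ of subsets of $\{1,\dots,p\}$ such that $P(\hat I\in\cF)\to1$ and
\begin{equation}\label{fam}
\max_{I\in\cF}|I|\le Cs,\qquad \log|\cF|\le Cs\LL(s).
\end{equation}
\end{theorem}

\begin{comm}
The theorem counts sets, not paths. Already in an orthogonal design with equal coefficients, all $s!$ orders of selection occur. In a correlated design the order affects which irrelevant variables enter later. The proof shows that the final set nevertheless retains very little information about the order.
\end{comm}

\begin{theorem}[Convergence of $\mathtt{oBA}$]\label{T2}
Under Assumptions \ref{A1}--\ref{A3}, there is a constant $C_*$ such that, with
\[
k=\#\{j:0<|\beta_j|\le C_*\sqrt{\ell/n}\},\qquad R_n^2=s\LL(s)+k\ell+n\|r\|_n^2,
\]
we have
\[
\|X(\hat\beta-\beta)\|_n^2+\|\hat\beta-\beta\|^2=O_P(R_n^2/n).
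\]
\end{theorem}

We always have $R_n^2\le Cs\ell$. We refer to $k=0$ as the beta-min condition. If it holds and $n\|r\|_n^2=O(s)$, the rate is $s\LL(s)/n$. The next theorem shows that this rate is exact. Our lower bounds concern the range
\begin{equation}\label{range}
p\ge n,\qquad \ell^4\le s\le n^{2/3}.
\end{equation}

\begin{theorem}[No Stopping Time Attains the Oracle Rate]\label{T3}
Assume \eqref{range}, and let $\mu_n^2\ge s\ell\log^3s$. For large $n$ there are $X$ and $\beta$ that satisfy Assumptions \ref{A1} and \ref{A2} with $r=0$, $c_\phi=1/30$ and $C_\phi=3$, and have
\[
\|X\beta\|=\mu_n,\qquad \min_{j:\beta_j\ne0}|\beta_j|\big/\sqrt{\ell/n}\to\infty,
\]
such that the following holds. If the errors are independent standard normal, then with probability tending to one
\[
\min_{t\ge0}\|X(\beta^t-\beta)\|_n^2\ge c\,\frac{s\LL(s)}{n}.
\]
\end{theorem}

\subsection{Inference for Treatment Effects}

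Theorems \ref{T4} and \ref{T5} hold along every sequence of data generating processes that meets their conditions. The resulting confidence intervals are therefore uniformly valid.

\subsubsection{Inference after Selecting among Many Controls}

Let
\[
y=d\alpha_0+g+\xi,\qquad d=f_d+\nu,
\]
where $g$ and $f_d$ are fixed vectors. The reduced form of $y$ has mean $f_y=\alpha_0f_d+g$ and error $\alpha_0\nu+\xi$. Following \citet{BCH} and \citet{KLSW}, apply Algorithm \ref{alg} to $d$ and to $y$ with the controls $X$. Let $\check\alpha$ be the coefficient of $d$ in the regression of $y$ on $d$ and the union of the two selected sets. Let $\hat\xi$ be the residual of this regression and $\hat\nu$ the Boosting residual of $d$. Put $\hat\sigma_n^2=\E_n[\hat\nu_i^2\hat\xi_i^2]/(\E_n\hat\nu_i^2)^2$.

\begin{assumptionA}\label{AA}
The pairs $(\xi_i,\nu_i)$ are independent, centered and uniformly sub-Gaussian, with $\E\xi_i\nu_i=0$ and $\E\xi_i^2\nu_i^2\ge c$. Also $|\alpha_0|\le C$. The equation for $d$ and the reduced form of $y$ satisfy Assumptions \ref{A1}--\ref{A3} with the same $s$.
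\end{assumptionA}

\begin{theorem}\label{T4}
Assume A.\ref{AA}, and let $R_n$ be the larger of the two quantities given by Theorem \ref{T2}. If $R_n^2/\sqrt n\to0$, then $\hat\sigma_n^{-1}\sqrt n(\check\alpha-\alpha_0)\to_DN(0,1)$.
\end{theorem}

In this condition, $\log p$ multiplies only the number of small coefficients.

\subsubsection{Inference in an Instrumental Variable Model}

In model \eqref{iv}, select $\hat I$ by applying Algorithm \ref{alg} to $d$ and $Z$. Put $\mu_n=\|D\|$, so that $\mu_n^2$ has the order of the concentration parameter. With $\hat\varepsilon=y-d\hat\alpha$, $\hat Q=\E_n\hat D_i^2$ and $\hat\Omega=\E_n[\hat\varepsilon_i^2\hat D_i^2]$, the usual robust statistic is
\[
t_n=(\hat Q^{-1}\hat\Omega\hat Q^{-1})^{-1/2}\sqrt n(\hat\alpha-\alpha_0).
\]

\begin{assumptionB}\label{BB}
The pairs $(\varepsilon_i,\nu_i)$ are independent. The $\varepsilon_i$ are centered and uniformly sub-Gaussian, with $\E\varepsilon_i^2\ge c$. The first stage satisfies Assumptions \ref{A1}--\ref{A3}, and $\max_i|D_i|/\mu_n\to0$.
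\end{assumptionB}

\begin{theorem}\label{T5}
Assume B.\ref{BB}, and let $B_n=s\LL(s)+\sqrt s\,R_n$, where $R_n$ refers to the first stage. If $B_n/\mu_n\to0$, then $t_n\to_DN(0,1)$. In particular, this holds in each of the following cases:
\begin{enumerate}
\item[(a)] $s\sqrt\ell/\mu_n\to0$;
\item[(b)] $k=0$, $n\|r\|_n^2=O(s)$ and $s\LL(s)/\mu_n\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{T6}
Assume \eqref{range}. Fix $\zeta_0\ge960$, $\delta>0$ and $\rho\in(0,1)$. Let $(\varepsilon_i,\nu_i)$ be i.i.d.\ centered normal with unit variances and correlation $\rho$. In each of the cases
\begin{enumerate}
\item[(a)] $\mu_n=\delta s\sqrt\ell$,
\item[(b)] $\mu_n=\delta s\LL(s)$ and $k=0$,
\end{enumerate}
there is a sequence of models with $r=0$ that satisfies B.\ref{BB} and has
\[
t_n\ge G_n+c\rho/\delta-o_P(1).
\]
Here $G_n$ is standard normal, and $c>0$ does not depend on $\delta$ or $\rho$.
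\end{theorem}

\begin{comm}
For strong instruments, $\mu_n^2\asymp n$, the two conditions of Theorem \ref{T5} read
\[
\frac{s^2\log(p\vee n)}{n}\to0\qquad\text{and}\qquad\frac{s\log\log s}{\sqrt n}\to0 .
\]
By Theorem \ref{T6}, neither ratio can be allowed to have a positive limit. As that limit grows, the worst-case coverage of the usual interval tends to zero.
\end{comm}

\section{Conclusion}\label{s5}

Orthogonal $L_2$-Boosting fits noise of order $\log\log s$ per selected variable in the worst case. The number of candidates matters only through the stopping threshold, which determines how much signal is left out. Separating these two effects gives the exact rate under a beta-min condition and the exact growth conditions for boosted 2SLS. Our proof uses the projection at every step, and it does not cover iterated post-$L_2$-Boosting with less frequent projections.

\appendix

\section{Proofs of the Upper Bounds}\label{aA}

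In model \eqref{reg}, put $A=X/\sqrt n$, with unit columns $a_j$. Put $\theta=\sqrt n\beta$, $T=\operatorname{supp}\theta$ and $f=A\theta+r$. Define
\[
h_t=\sqrt n(\beta-\beta^t),\qquad g_t=\max_j|\ip{a_j}{U_t}|,\qquad \lambda=\bar\sigma\sqrt{2\ell}.
\]
Then $U_t=Ah_t+r+\varepsilon$ and $\|r\|\le C\sqrt s\lambda$. By a union bound and Chebyshev's inequality, the event
\[
\cE=\Big\{\max_j|\ip{a_j}{\varepsilon}|\le\lambda,\quad n\underline\sigma^2/2\le\|\varepsilon\|^2\le2n\bar\sigma^2\Big\}
\]
has probability tending to one. We take $n$ large throughout. No constant $C$ below depends on $C_M$, so Assumption \ref{A2} applies to every set of size at most $Cs\log^{10}(es)$ that we meet.

\begin{lemma}[Level Sets]\label{L1}
If $C_\phi\|v\|^2/\tau^2<M_n$, then $\#\{j:|\ip{a_j}{v}|\ge\tau\}\le C_\phi\|v\|^2/\tau^2$.
\end{lemma}

\begin{proof}
Otherwise the set has a subset $J$ of size $\lfloor C_\phi\|v\|^2/\tau^2\rfloor+1\le M_n$. This contradicts $|J|\tau^2\le\|A_J^\intercal v\|^2\le C_\phi\|v\|^2$.
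\end{proof}

\begin{lemma}[The Stopping Time]\label{L2}
On $\cE$ we have $\hat m\le Cs$, $g_t\ge4\lambda$ for $t<\hat m$, $g_{\hat m}\le C\lambda$ and $\|h_{\hat m}\|\le C\sqrt s\lambda$.
\end{lemma}

\begin{proof}
We use \citet[Theorem 2.1]{Z11a} in the following form. If $s'\le M_n$ is an integer with $s'\ge s+4sc_\phi^{-1}\log(20C_\phi/c_\phi)$, then after $t_0=s'-|T|$ steps
\[
\|U_{t_0}\|^2\le\|y-A\theta\|^2+10c_\phi^{-1}\max_{|J|\le s'}\|A_J^\intercal(y-A\theta)\|^2 .
\]
Hence $\|U_{t_0}\|^2\le\|r+\varepsilon\|^2+Cs\lambda^2$ for some $t_0\le Cs$.

Let $m_1=C_1s$ with $C_1$ a large integer. For $t\le m_1$,
\begin{equation}\label{low}
\|U_t\|^2\ge\|M_{I_t\cup T}(r+\varepsilon)\|^2\ge\|r+\varepsilon\|^2-2\|r\|^2-2(t+s)\lambda^2/c_\phi\ge n\underline\sigma^2/4 .
\end{equation}
Since $c_\phi\le\|M_{I_t}a_j\|^2\le1$ for $j\notin I_t$, we also have
\[
g_t^2\le\|U_t\|^2-\|U_{t+1}\|^2\le g_t^2/c_\phi .
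\]
If $t<\hat m\wedge m_1$, the stopping rule and \eqref{low} show that this decrease exceeds $\zeta_0\underline\sigma^2\ell\ge16\lambda^2/c_\phi$. So $g_t\ge4\lambda$. If $\hat m\ge m_1$, summing from $t_0$ to $m_1$ gives
\[
16(m_1-t_0)\lambda^2/c_\phi\le Cs\lambda^2+2m_1\lambda^2/c_\phi,
\]
with $C$ independent of $C_1$. This is false for large $C_1$, so $\hat m<m_1$.

Write $h=h_{\hat m}$ and $g=g_{\hat m}$. From $\|Ah\|^2\le\|h\|_1(g+\lambda)+\|Ah\|\|r\|$ and $\|h\|_1\le C\sqrt s\|Ah\|$ we get $\|Ah\|\le C\sqrt s(g+\lambda)$. The stopping rule now gives
\[
g\le C\sqrt{\ell/n}\,\|U_{\hat m}\|\le C\sqrt{s\ell/n}\,(g+\lambda)+C\lambda .
\]
As $s\ell/n\to0$, the last two claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The nonrandom set $S=T\cup\{j:|\ip{a_j}{r}|\ge\lambda\}$ has at most $Cs$ elements, by Lemma \ref{L1}. Choose a nonrandom $m=2^L\le Cs$, with $L\ge1$ and $m\ge s$, such that $|S|+\hat m\le m$ on $\cE$.

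Fix an outcome in $\cE$. Put $J_t=S\cup I_t$ and $J=S\cup\hat I$. Order $J$ by listing $S$ first and the other indices in their order of selection, so that each $J_t$ is an initial segment. We construct a code that determines $J$ and takes at most $(CL)^{Cm}$ values. The theorem then follows, with $\cF$ consisting of all subsets of the possible sets $J$.

\emph{Step 1: Every selection is detected by one of a few short vectors.}
Freeze $h_t$, $I_t$ and $U_t$ at their values at $\hat m$ for $t>\hat m$. For a dyadic interval $B=[a,b)\subset[0,m)$, put $\Delta_B=h_a-h_b$. Let $v_B$ be $\Delta_B$ rescaled to norm $\sqrt{|B|}$, and let $v_0$ be $h_{\hat m}$ rescaled to norm $\sqrt m$. Zero vectors are left unchanged. These vectors form a collection $\mathcal V$. They are supported on $J$, and
\begin{equation}\label{trace}
\sum_{v\in\mathcal V}\|v\|^2\le(L+2)m .
\end{equation}

Let $t<\hat m$. The binary expansion of $m-t$ partitions $[t,m)$ into at most $L$ dyadic intervals of strictly increasing length. Each of them, $B=[a,b)$, has $b-t\le2|B|$. The increments of the residual are orthogonal, and $U_t$ is orthogonal to the columns in $I_t$. Therefore
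\[
c_\phi\|\Delta_B\|^2\le\|U_a-U_b\|^2\le\|U_t-U_b\|^2=\|P_{I_b}U_t\|^2\le(b-t)g_t^2/c_\phi\le2|B|g_t^2/c_\phi .
\]
Lemma \ref{L2} also gives $\|h_{\hat m}\|\le C\sqrt m\,g_t$. Since $h_t=h_{\hat m}+\sum_B\Delta_B$, the vector $h_t/g_t$ is a combination of at most $L+1$ members of $\mathcal V$ with coefficients bounded by $C$.

Suppose also that $j_t\notin S$, and define the linear functional
\[
\varphi_t(v)=\sum_{j\in J_t}\ip{a_{j_t}}{a_j}v_j .
\]
As $h_t$ is supported on $J_t$, we have $|\varphi_t(h_t)|=|\ip{a_{j_t}}{U_t-r-\varepsilon}|\ge g_t-2\lambda\ge g_t/2$. Hence, for a constant $c_1>0$,
\begin{equation}\label{wit}
\max_{v\in\mathcal V}|\varphi_t(v)|\ge c_1/L .
\end{equation}

\emph{Step 2: A sparse sketch.}
Put $\eta=c_1L^{-1}(10L)^{-3}$. Call distinct indices $j,j'$ \emph{neighbors} if $|\ip{a_j}{a_{j'}}|\ge\eta$. By Lemma \ref{L1}, every index has at most $CL^8$ neighbors. Call $j_t\in\hat I\setminus S$ \emph{free} if it has no neighbor in $J_t$. We claim that there are integer vectors $u^1,\dots,u^{200L}$, supported on $J$, such that
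\begin{equation}\label{sketch}
\sum_i\|u^i\|^2\le m/L,\qquad \max_i|\varphi_t(u^i)|\ge\eta/2\quad\text{for every free }j_t .
\end{equation}

We use auxiliary randomness. Let $w=(10L)^{-3}\sum_{v\in\mathcal V}\pm v$, with independent fair signs. Obtain $u$ by rounding the coordinates of $w$ independently and without bias to adjacent integers. By \eqref{wit} and symmetry, $|\varphi_t(w)|\ge\eta$ with probability at least $1/2$. Condition on such a $w$, and write $x=\varphi_t(w)$. If $j_t$ is free, $\varphi_t(u)-x$ is a sum of independent centered terms bounded by $\eta\le|x|$. Denoting its variance by $V$, we get
\[
\E\varphi_t(u)^2=x^2+V,\qquad \E\varphi_t(u)^4\le8(x^4+3V^2+\eta^2V)\le24(x^2+V)^2 .
\]
By the Paley--Zygmund inequality, $|\varphi_t(u)|\ge\eta/2$ with conditional probability at least $3/128$. Its unconditional probability thus exceeds $1/100$. For $200L$ independent copies of $u$, the second part of \eqref{sketch} fails with probability at most $me^{-2L}<1/2$.

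Next, $\E[u_j^2\mid w]\le w_j^2+|w_j|$ and $\|w\|_1\le\sqrt m\|w\|$. By \eqref{trace},
\[
\E\sum_i\|u^i\|^2\le200L\big\{(10L)^{-6}(L+2)+(10L)^{-3}\sqrt{L+2}\big\}m\le\frac{m}{2L}.
\]
So the first part of \eqref{sketch} fails with probability at most $1/2$. This proves the claim.

\emph{Step 3: Short lists of candidates.}
The vectors $u^i$ have $N\le m/L$ nonzero entries in total. Write these entries as triples $(j,i,u^i_j)$, sorted by the position of $j$ in $J$. Let $u^{i,q}$ be the part of $u^i$ contained in the first $q$ triples, and define
\[
\cL_q=S\cup\{j:|\ip{a_j}{Au^{i,q'}}|\ge\eta/2\text{ for some }i\text{ and some }q'\le q\}.
\]
The lists $\cL_q$ increase with $q$, and $\cL_q$ is determined by the first $q$ triples.

Each $u^{i,q}$ is a sum of at most $L$ pieces, where a piece is the part of $u^i$ in a dyadic block of consecutive triples. The squared norms of all pieces add up to at most $(L+1)m/L\le2m$. Every $j\in\cL_N\setminus S$ has $|\ip{a_j}{Av}|\ge\eta/(2L)$ for some piece $v$. Applying Lemma \ref{L1} to each piece gives
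\begin{equation}\label{list}
|\cL_N|\le|S|+Cm(L/\eta)^2\le CmL^{10}.
\end{equation}

Let $q(t)$ be the number of triples whose index lies in $J_t$. These triples come first, so $\varphi_t(u^i)=\ip{a_{j_t}}{Au^{i,q(t)}}$. By \eqref{sketch},
\begin{equation}\label{causal}
j_t\in\cL_{q(t)}\quad\text{for every free }j_t .
\end{equation}

\emph{Step 4: The code.}
Build a forest on $J$. Its roots are the elements of $S$ and the free indices. Attach every other $j_t$ to one of its neighbors in $J_t$. Label this edge by the rank of $j_t$ among all neighbors of its parent. Ranks always refer to column numbers. Order the trees by the column numbers of their roots, and order siblings by their labels. The shape and labels of a tree, together with its root, determine all its vertices.

Let $j$ be the index in the $q$th triple. The root of its tree either lies in $S$, or is a free $j_t$ that equals or precedes $j$. In the second case $j\notin J_t$, so $q>q(t)$. By \eqref{causal}, the root lies in $\cL_{q-1}$ in both cases. The code has three parts.
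\begin{enumerate}
\item[(i)] The shape and edge labels of the ordered forest. There are at most $4^v$ ordered forests with $v$ vertices, so this part takes at most $(CL^8)^m$ values.
\item[(ii)] For each $q\le N$, with $q$th triple $(j,i,u^i_j)$: the numbers $i$ and $u^i_j$, the position of $j$ in the forest, and the rank of its root in $\cL_{q-1}$. By \eqref{sketch} and \eqref{list}, there are at most $e^{CL}$ choices per triple. This part thus takes at most $e^{Cm}$ values.
\item[(iii)] The set of ranks of all roots in $\cL_N$. By \eqref{list}, this takes at most $(CL^{10})^m$ values.
\end{enumerate}
Given the first $q-1$ triples, we know $\cL_{q-1}$, and (i) and (ii) then determine the $q$th triple. By induction we recover $\cL_N$. Part (iii) gives the roots, and part (i) gives $J$.
\end{proof}

Let $e$ be any random vector with independent, centered, uniformly sub-Gaussian coordinates. It may depend on the regression errors. Define the seminorm
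\[
\cN_e(v)=|\ip{v}{e}|+\|v\circ e\| .
\]
For a fixed unit vector $v$, we have $\E\exp(\cN_e(v)^2/C)\le2$. For the second summand this follows from Jensen's inequality with weights $v_i^2$. Hence every finite nonrandom set $\mathcal W$ satisfies
\begin{equation}\label{max}
\E\max_{v\in\mathcal W}\cN_e(v)\le C\sqrt{\log(2|\mathcal W|)}\,\max_{v\in\mathcal W}\|v\| .
\end{equation}

\begin{lemma}[Fitted Noise and Omitted Signal]\label{L3}
Let $\cF$ be a nonrandom family that satisfies \eqref{fam}, and let $R>0$ be nonrandom. Then
\begin{gather}
\E\sup\{\cN_e(v):I\in\cF,\ v=P_Iv,\ \|v\|\le1\}\le C\sqrt{s\LL(s)},\label{n1}\\
\E\max\{\cN_e(M_If):I\in\cF,\ \|A\theta_{T\setminus I}\|+\|r\|\le R\}\le C\sqrt s\,R ,\label{n2}
\end{gather}
where an empty maximum is zero. In particular, $\max_{I\in\cF}\|P_Ie\|^2=O_P(s\LL(s))$.
\end{lemma}

\begin{proof}
For \eqref{n1}, take a $1/2$-net of size at most $5^{|I|}$ in the unit ball of each subspace, and apply \eqref{max}.

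For \eqref{n2} we use chaining. Let $m=Cs$ bound the sizes of the sets in $\cF$. Let $i_*$ be the least integer with $4^{i_*}\ge\LL(s)$. Fix $I$ as in \eqref{n2} and $0\le i\le i_*$, and put $\tau^2=c_\phi4^{-i}R^2/(2m)$. Start from $J=I\cap T$ and repeatedly replace $J$ by
\[
J'=J\cup\{j\in I:|\ip{a_j}{M_Jf}|\ge\tau\}.
\]
Throughout, $J\subset I$ and $\|M_Jf\|\le R$. Put
\[
E(J)=\|M_Jf-M_If\|^2=\|P_IM_Jf\|^2=\|M_Jf\|^2-\|M_If\|^2 .
\]
If $E(J)>4^{-i}R^2$, then $\|A_{J'}^\intercal M_Jf\|^2\ge c_\phi E(J)-m\tau^2\ge c_\phi E(J)/2$. Consequently
\[
E(J')=E(J)-\|P_{J'}M_Jf\|^2\le\Big(1-\frac{c_\phi}{2C_\phi}\Big)E(J).
\]
After $C(1+i)$ rounds we reach a set $J^i$ with $\|M_{J^i}f-M_If\|\le2^{-i}R$.

We count the possible sets $J^i$ as $I$ varies. There are at most $2^s$ starting sets. Each round adds at most $m$ elements of a level set that is determined by $J$. By Lemma \ref{L1}, this level set has at most $Cm4^i$ elements. A round thus has at most $(C4^i)^m$ outcomes, and $J^i$ takes at most $\exp(Cs(1+i)^2)$ values. Now apply \eqref{max} to each term of
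\[
M_If=M_{J^0}f+\sum_{i=1}^{i_*}(M_{J^i}f-M_{J^{i-1}}f)+(M_If-M_{J^{i_*}}f),
\]
using \eqref{fam} for the last one. The total is at most
\[
CR\sqrt s\,\Big(\sum_{i\ge0}2^{-i}(1+i)+2^{-i_*}\sqrt{\LL(s)}\Big)\le CR\sqrt s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Work on $\cE$, and put $I=\hat I$ and $G=T\setminus I$. Then
\[
A_G^\intercal M_IA_G\theta_G=A_G^\intercal(U_{\hat m}-\varepsilon)+A_G^\intercal(P_I\varepsilon-M_Ir).
\]
The matrix on the left is a Schur complement, so its eigenvalues are at least $c_\phi$. By Lemma \ref{L2}, there is a constant $C_2$ with
\[
\|\theta_G\|\le C_2\big(\sqrt{|G|}\,\lambda+\|P_I\varepsilon\|+\|r\|\big).
\]
Define $C_*$ by $C_*\sqrt\ell=2C_2\lambda$. All but at most $k$ entries of $\theta_G$ exceed $2C_2\lambda$ in absolute value. Hence $\sqrt{|G|}\,\lambda\le\sqrt k\lambda+\|\theta_G\|/(2C_2)$. Substituting, and using Theorem \ref{T1} and Lemma \ref{L3}, we obtain
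\begin{equation}\label{two}
\|P_{\hat I}\varepsilon\|^2=O_P(s\LL(s)),\qquad \|\theta_{T\setminus\hat I}\|+\|r\|=O_P(R_n).
\end{equation}
Finally, $Ah_{\hat m}=M_IA_G\theta_G-P_I(r+\varepsilon)$ and $c_\phi\|h_{\hat m}\|^2\le\|Ah_{\hat m}\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $I$ be the union of the two selected sets. With probability tending to one, it lies in a nonrandom family that satisfies \eqref{fam}. The second bound in \eqref{two} remains true for $I$ in both equations, and $g=f_y-\alpha_0f_d$. Hence $M_If_d$ and $M_Ig$ have norm $O_P(R_n)$. So do $P_I\nu$ and $P_I\xi$, by Lemma \ref{L3}. Applying \eqref{n2} with $R$ a large multiple of $R_n$, and using $\sqrt s\le R_n$, gives
\begin{align*}
\|M_Id\|^2(\check\alpha-\alpha_0)&=\ip{\nu}{\xi}-\ip{P_I\nu}{P_I\xi}+\ip{M_If_d}{M_Ig}+\ip{M_If_d}{\xi}+\ip{M_Ig}{\nu}\\
&=\ip{\nu}{\xi}+O_P(R_n^2).
\end{align*}
Both $M_Id-\nu$ and $\hat\nu-\nu$ have norm $O_P(R_n)$. Thus $\|M_Id\|^2/\|\hat\nu\|^2\to_P1$ and $\check\alpha-\alpha_0=O_P(n^{-1/2})$. Since $\hat\xi=M_I(g+\xi)-(\check\alpha-\alpha_0)M_Id$, we also have $\|\hat\xi-\xi\|=O_P(R_n)$. The largest entries of $\nu$ and $\xi$ are $O_P(\sqrt{\log n})$, so
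\[
\|\hat\nu\circ\hat\xi-\nu\circ\xi\|=O_P(R_n\sqrt{\log n}+R_n^2)=o_P(\sqrt n).
\]
The statistic therefore equals $\ip{\nu}{\xi}/\|\nu\circ\xi\|+o_P(1)$. Lyapunov's theorem and the law of large numbers finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Apply the preceding results to the first stage, so that $f=D$ and the regression error is $\nu$. Let $\cN=\cN_\varepsilon+\cN_\nu$. By \eqref{two} and Lemma \ref{L3},
\begin{equation}\label{bias}
\cN(P_{\hat I}\nu)=O_P(s\LL(s)),\qquad \cN(M_{\hat I}D)=O_P(\sqrt sR_n).
\end{equation}
As $\hat D-D=P_{\hat I}\nu-M_{\hat I}D$, we get $\cN(\hat D-D)=O_P(B_n)$ and $\|\hat D-D\|=O_P(R_n)$. Both are $o_P(\mu_n)$. By \eqref{dec}, $\hat\alpha-\alpha_0=O_P(1/\mu_n)$. Moreover,
\begin{equation}\label{den}
\|\hat\varepsilon\circ\hat D-\varepsilon\circ D\|\le\|\varepsilon\circ(\hat D-D)\|+|\hat\alpha-\alpha_0|\big(\|D\|_\infty\|\hat D\|+\|\nu\circ\hat D\|\big)=o_P(\mu_n).
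\end{equation}
Therefore
\[
t_n=\frac{\ip{\hat D}{\varepsilon}}{\|\hat\varepsilon\circ\hat D\|}=\frac{\ip{D}{\varepsilon}}{\|\varepsilon\circ D\|}+o_P(1).
\]
Since $\|D\|_\infty/\mu_n\to0$, Lyapunov's theorem and Chebyshev's inequality give the limit. Case (a) follows from $R_n^2\le Cs\ell$ and $\LL(s)\le C\sqrt\ell$. In case (b), $B_n\le Cs\LL(s)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{aB}

Each construction specifies at most $n/2$ active columns. We place the remaining columns in the orthogonal complement of the active ones, with sparse eigenvalues of order $M_n$ in $[1/2,2]$. Normalized Gaussian vectors have this property with high probability, because $M_n\log p=o(n)$ under \eqref{range}; see \citet{BDDW}. On $\cE$, these columns have inner product at most $\lambda$ with the residual as long as only active columns have been selected.

\begin{proof}[Proof of Theorem \ref{T3}]
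The design has $s$ relevant columns and $s$ groups of $W\asymp\sqrt{\log s}$ irrelevant ones. We show that the algorithm alternates between a relevant column and one member of the next group.

\emph{Step 1: A triangular matrix that is almost an isometry.}
Let $H_x=\sum_{1\le d\le x}1/d$, $b=\lfloor\sqrt s\rfloor$, $W=\lfloor\sqrt{H_b}\rfloor$ and $\omega=1/W$. Define $\psi\in(0,\pi/4)$ by
\begin{equation}\label{psi}
\tfrac45\cos\psi=(1-\omega/2)\sin\psi .
\end{equation}
Then $\sin\psi>3/5$. Let $N$ be the $s\times s$ matrix with $N_{u,u+d}=\psi/(dH_b)$ for $1\le d\le b$, and zeros elsewhere. Regard $\mathbb C^s$ as a real Euclidean space with ordered basis $\mathbf e_1,\mathrm i\mathbf e_1,\mathbf e_2,\mathrm i\mathbf e_2,\dots$, and put
\[
Q=\exp(\mathrm iN).
\]
The matrix $N-N^\intercal$ is Toeplitz, and the sums $\sum_{d\le b}\sin(dx)/d$ are bounded uniformly in $b$ and $x$. Hence the Hermitian part of $\mathrm iN$ has norm $O(\omega^2)$, which gives
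\begin{equation}\label{iso}
\|Qv\|=(1+O(\omega^2))\|v\|\quad\text{for all }v .
\end{equation}
The entries of $N$ are at most $\omega^2$, and its row and column sums are at most $\psi<1$. So $Q$ and $Q^{-1}$ are unit upper triangular, with off-diagonal entries $O(\omega^2)$ and bounded absolute row and column sums.

Put $w_u=\min\{1,\omega^2+2(s-u)/s\}$ for $1\le u\le s$, and let $F=Qw$. Let $\chi(x)=\psi H_{x\wedge b}/H_b\in[0,\psi]$. Write $F_{\ge t}$ and $F_{<t}$ for the restrictions of $F$ to the indicated coordinates. Uniformly in $u$ and in $t\le s/2$,
\begin{align}
F_u&=e^{\mathrm i\psi}w_u+O(\omega^2),\label{f1}\\
(Q^*F_{\ge t})_u&=e^{\mathrm i(\psi-\chi(u-t))}w_u+O(\omega^2)&&(u\ge t),\label{f2}\\
(Q^{-1}F_{<t})_u&=e^{\mathrm i(\psi-\chi(t-1-u))}+O(\omega^2)&&(u<t).\label{f3}
\end{align}
To see this, extend $w$ by zero beyond $s$. The $k$th power of $N$ or $N^\intercal$ is a sum of shifts by $d_1+\dots+d_k$, with $1\le d_j\le b$ and weights $\prod_j\psi/(d_jH_b)$. The shifted values of $w$ that occur below equal $w_u+O(k\omega^2)$. The total weight is $\psi^k$, and summing the exponential series gives \eqref{f1}. We may therefore replace $F$ by $e^{\mathrm i\psi}w$ in \eqref{f2} and \eqref{f3}. There, only shifts with $d_1+\dots+d_k\le x$ contribute, where $x=u-t$ and $x=t-1-u$, respectively. Their total weight lies between $\chi(\lfloor x/k\rfloor)^k$ and $\chi(x)^k$. These bounds differ by at most $k^2\omega^2$, because $H_x-H_{\lfloor x/k\rfloor}\le k$. Summing the series for $Q^*=\exp(-\mathrm iN^\intercal)$ and $Q^{-1}=\exp(-\mathrm iN)$ proves \eqref{f2} and \eqref{f3}.

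\emph{Step 2: The design.}
Define
\[
\mathbf p_1=\mathbf e_1,\qquad \mathbf p_u=\tfrac45\mathbf e_u-\tfrac35\mathbf e_{u-1}\ \ (u\ge2),\qquad \mathbf q_u=(\mathrm i-\omega)\mathbf e_u .
\]
We specify relevant vectors $\mathbf a_u$ and irrelevant vectors $\mathbf d_{u,l}$ in $\mathbb R^n$, for $u\le s$ and $l\le W$, through their Gram matrix. For real coefficients $v_u$ and $x_{u,l}$, with $z_u=\sum_lx_{u,l}$, we require
\begin{equation}\label{gram}
\Big\|\sum v_u\mathbf a_u+\sum x_{u,l}\mathbf d_{u,l}\Big\|^2=\Big\|Q\Big(\sum v_u\mathbf p_u+\sum z_u\mathbf q_u\Big)\Big\|^2+(1-\omega)(\|x\|^2-\|z\|^2).
\end{equation}
By \eqref{iso}, the right side equals
\[
(1+O(\omega^2))\Big\|\sum v_u\mathbf p_u-\omega z\Big\|^2+(\omega+O(\omega^2))\|z\|^2+(1-\omega)\|x\|^2 .
\]
We have $\omega\|z\|^2\le\|x\|^2$ and $\|v\|/5\le\|\sum v_u\mathbf p_u\|\le8\|v\|/5$. The eigenvalues of the form thus lie in $[1/25-o(1),64/25+o(1)]$, so the vectors exist. Their norms are $1+O(\omega^2)$. Their normalized versions are the active columns of $A$, and Assumption \ref{A2} holds with the stated constants.

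We use two consequences of \eqref{gram}.
\begin{enumerate}
\item[(G1)] If one member of each group is retained, the map $\mathbf a_u\mapsto Q\mathbf p_u$, $\mathbf d_{u,l}\mapsto Q\mathbf q_u$ is an isometry.
\item[(G2)] For $l\ne l'$, the difference $\mathbf d_{u,l}-\mathbf d_{u,l'}$ is orthogonal to all active vectors outside group $u$. Its inner product with $\mathbf d_{u,l'}$ is $-(1-\omega)$.
\end{enumerate}
Write $w=\sum b_u\mathbf p_u$. Backward substitution gives $b_u\ge w_u\ge\omega^2$. Define the signal by $f=\Gamma\sum b_u\mathbf a_u$, where $\Gamma=\mu_n/\|F\|$. Under (G1), $f$ corresponds to $\Gamma F$, so $\|f\|=\mu_n$. Since $\|F\|\asymp\sqrt s$, we have
\begin{equation}\label{amp}
\Gamma\omega^2/\lambda\ge c\sqrt{\log s}\to\infty .
\end{equation}
This gives the claim on the smallest coefficient.

\emph{Step 3: Inner products without noise.}
For $t\le s/2$, state $(t,1)$ means that the selected set $I$ consists of $\mathbf a_u$ and one $\mathbf d_{u,l_u}$ for each $u<t$. State $(t,2)$ means that $\mathbf a_t$ has been selected as well. We compute the inner products of the unselected active vectors with $M_If/\Gamma$.

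The vectors $Q\mathbf p_1,Q\mathbf q_1,Q\mathbf p_2,\dots$ form an invertible upper triangular real matrix $\mathbf R$. By (G1), $M_If/\Gamma$ therefore corresponds to $V=F_{\ge t}$ in state $(t,1)$, and to $V=F_{\ge t}-(\operatorname{Re}F_t)\mathbf e_t$ in state $(t,2)$. Put $Y=Q^*V$. Then $Y_u=0$ for $u<t$, and $Y_u$ is given by \eqref{f2} for $u\ge t$. The one exception is that $Y_t=\mathrm i\sin\psi+O(\omega^2)$ in state $(t,2)$. There are three kinds of vectors.
\begin{itemize}
\item For $\mathbf a_u$, the inner product is $\frac45\operatorname{Re}Y_u-\frac35\operatorname{Re}Y_{u-1}$, or $\operatorname{Re}Y_1$ if $u=1$. For the first unselected $u\ge2$, this is $\frac45\cos\psi+O(\omega^2)$. For later $u$, its absolute value is at most $\frac15+O(\omega^2)$, because consecutive values in \eqref{f2} differ by $O(\omega^2)$.
\item For $\mathbf d_{u,l}$ with $u\ge t$, it is $\operatorname{Im}Y_u-\omega\operatorname{Re}Y_u$. Apart from the exception above, this lies in $[-\omega,\sin\psi-\omega\cos\psi]$, up to $O(\omega^2)$.
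\item For $\mathbf d_{u,l}$ with $u<t$ and $l\ne l_u$, (G2) shows that it is $1-\omega$ times the coefficient of $\mathbf d_{u,l_u}$ in $P_If/\Gamma$. This coefficient is $\operatorname{Im}(Q^{-1}(F-V))_u$. By \eqref{f3}, it lies in $[0,\sin\psi]$ up to $O(\omega^2)$, in both states.
\end{itemize}
Using \eqref{psi} and $\cos\psi\ge\sin\psi$, we obtain the following absolute values, up to $O(\omega^2)$:
\[
\begin{array}{l|cc}
&\text{state }(t,1)&\text{state }(t,2)\\\hline
\text{first unselected }\mathbf a_u&\ge(1-\omega/2)\sin\psi&(1-\omega/2)\sin\psi\\
\text{later }\mathbf a_u&\le1/5&\le1/5\\
\text{group }t&\le(1-\omega)\sin\psi&\sin\psi\\
\text{other groups}&\le(1-\omega)\sin\psi&\le(1-\omega)\sin\psi
\end{array}
\]
Normalization changes these values by $O(\omega^2)$. So $\mathbf a_t$ leads in state $(t,1)$ and group $t$ leads in state $(t,2)$, in each case by at least $\omega/4$. The leading inner products are positive.

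\emph{Step 4: The noise only breaks the ties.}
The matrix with columns $\mathbf p_1,\mathbf q_1,\mathbf p_2,\dots$ has bounded absolute row and column sums. So does its inverse, because $\mathbf e_u=\frac54\mathbf p_u+\frac34\mathbf e_{u-1}$. Hence the same is true of $\mathbf R$ and $\mathbf R^{-1}$. In each state, the Gram matrix of the selected vectors is $\mathbf R_0^\intercal\mathbf R_0$ for a leading principal block $\mathbf R_0$ of $\mathbf R$. By triangularity, its inverse has bounded absolute row sums.

The inner products of an active vector with the selected ones form part of a row of $\mathbf R^\intercal\mathbf R$, with at most one entry changed by $1-\omega$. They therefore have bounded $\ell_1$-norm. It follows that $|\ip{a_j}{M_I\varepsilon}|\le C\lambda$ on $\cE$, for every column and every state.

By \eqref{amp}, this is negligible against the lead $\Gamma\omega/4$. By induction, on $\cE$ the algorithm selects $\mathbf a_1,\mathbf d_{1,l_1},\dots,\mathbf a_K,\mathbf d_{K,l_K}$ in its first $2K$ steps, where $K=\lfloor s/2\rfloor$. The members of a group have equal norms. By (G2), $l_t$ therefore maximizes $\ip{\mathbf d_{t,l}}{\varepsilon}$.

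Let $\Xi=\sum_{t\le K}\max_l\ip{\mathbf d_{t,l}}{\varepsilon}$. Members of a group are at distance $\sqrt{2(1-\omega)}\ge1$, so Sudakov's inequality gives $\E\Xi\ge cs\sqrt{\log W}$. Also, $\Xi$ is a $C\sqrt s$-Lipschitz function of $\varepsilon$, so its variance is $O(s)$. Since $\|\sum_{t\le K}\mathbf d_{t,l_t}\|^2\le Cs$ and $\log W\asymp\LL(s)$, with probability tending to one
\begin{equation}\label{over}
\|P_{I_t}\varepsilon\|^2\ge\Xi^2/(Cs)\ge cs\LL(s)\quad\text{for all }t\ge2K .
\end{equation}
For $t<2K$, \eqref{f1} gives $\|M_{I_t}f\|^2\ge\Gamma^2\sum_{u>s/2}|F_u|^2\ge c\Gamma^2s\ge cs\LL(s)$. The theorem follows from $\|X(\beta^t-\beta)\|^2=\|M_{I_t}f\|^2+\|P_{I_t}\varepsilon\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
We first construct first stages for which, with probability tending to one,
\begin{equation}\label{df}
\ip{\hat D-D}{\nu}=\|P_{\hat I}\nu\|^2-\ip{M_{\hat I}D}{\nu}\ge c\mu_n/\delta .
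\end{equation}
The event $\cE$ now refers to $\nu$. Both designs satisfy Assumption \ref{A2} with $c_\phi=1/30$, so Assumption \ref{A3} holds for $\zeta_0\ge960$.

\emph{Case (a).} Take orthonormal active columns $a_1,\dots,a_s$. With $\tau=2\sqrt{\zeta_0\ell}$, put
\[
D=\big(\mu_n^2-(s-1)\tau^2\big)^{1/2}a_1+\tau\sum_{j=2}^sa_j .
\]
The variables $\xi_j=\ip{a_j}{\nu}$ are independent standard normal. On $\cE$, Lemma \ref{L2} shows that only active columns enter $\hat I$, and that $a_1$ enters first. The others are considered in decreasing order of $\tau+\xi_j>0$. One of them is accepted at step $t$ exactly when $\tau+\xi_j>\tau\|U_t\|/\sqrt n$.

Uniformly in $1\le t\le\hat m$, we have $\|U_t\|^2=\|\nu\|^2+O(s\ell)$. By \eqref{range}, the threshold is thus $\tau+O_P(\sqrt{\ell/n}+s\ell^{3/2}/n)=\tau+o_P(1)$. So there is a sequence $\kappa_n\to0$ such that, with probability tending to one, $\hat I$ contains every $j\in\{2,\dots,s\}$ with $\xi_j>\kappa_n$ and none with $\xi_j<-\kappa_n$. Then
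\[
-\ip{M_{\hat I}D}{\nu}=-\tau\sum_{j\le s,\,j\notin\hat I}\xi_j\ge\tau\sum_{j=2}^s\big(\max\{-\xi_j,0\}-\kappa_n\big)=\Big(\frac1{\sqrt{2\pi}}-o_P(1)\Big)s\tau .
\]
This proves \eqref{df}.

\emph{Case (b).} Use the design of Theorem \ref{T3}, which applies because $\mu_n^2\ge s\ell\log^3s$ for large $n$. It has $k=0$. On $\cE$, we have $g_t\ge c\Gamma$ for $t<2K$. So $\hat m\ge2K$, by Lemma \ref{L2} and \eqref{amp}. By \eqref{over}, $\|P_{\hat I}\nu\|^2\ge cs\LL(s)$. By \eqref{bias}, $\ip{M_{\hat I}D}{\nu}=O_P(s\sqrt{\LL(s)})$, which is of smaller order. This proves \eqref{df}.

In both cases, rotate the design so that all entries of $D$ have the same absolute value. This does not affect the law of the quantities in \eqref{df}, and B.\ref{BB} holds. We have $B_n=O(\mu_n)$ and $R_n=O(\mu_n/\sqrt s)$. By \eqref{bias}, it is still true that $\hat\alpha-\alpha_0=O_P(1/\mu_n)$ and $\|\nu\circ\hat D\|=O_P(\mu_n)$. Moreover, $\|\varepsilon\circ(\hat D-D)\|=O_P(R_n\sqrt{\log n})=o_P(\mu_n)$. So \eqref{den} remains valid, and $\|\hat\varepsilon\circ\hat D\|/\mu_n\to_P1$.

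Finally, $\varepsilon-\rho\nu$ is independent of $\hat D$, so $\ip{\hat D-D}{\varepsilon-\rho\nu}=O_P(R_n)$. With $G_n=\ip{D}{\varepsilon}/\mu_n$, we obtain
\[
t_n=G_n+\rho\ip{\hat D-D}{\nu}/\mu_n+o_P(1),
\]
and \eqref{df} completes the proof.
\end{proof}

\end{document}
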